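\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vDelta}{\bm{\Delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

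\title{A Short and Elementary Analysis of the Parameter-Free\\ Zeroth-Order Algorithm POEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Ren and Luo, which states that their parameter-free zeroth-order method POEM is near-optimal for stochastic convex optimization on a bounded domain. We give a short proof that needs neither concentration of measure on the sphere nor a time-uniform empirical Bernstein inequality. The only martingale theorem it uses is Doob's $L^2$ inequality. The resulting bound is sharper, and it holds in expectation, with high probability, and conditionally on any sigma field. We also show that a misplaced parenthesis in the confidence factor of the original statement must be corrected.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{align}\label{eq:problem}
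\min_{\vx\in\fX} f(\vx)\triangleq \E_{\vxi\sim\Xi}[F(\vx;\vxi)],
\end{align}
in which $\fX\subseteq\R^d$ is convex and compact with diameter $D_\fX$, and every $F(\cdot\,;\vxi)$ is convex and $L$-Lipschitz. Gradients are unavailable. Instead, one call to a stochastic zeroth-order oracle (SZO) evaluates one sampled function at two points.

Finite differences along random directions are the standard tool for this problem. Nesterov and Spokoiny~\cite{NS} obtained convergence rates with Gaussian directions. Duchi et al.~\cite{DJWW} proved that $\Omega(dL^2D_\fX^2/\epsilon^2)$ calls are necessary for accuracy $\epsilon$, and Shamir~\cite{Shamir} attained this order with a symmetric difference on the sphere. These methods are tuned using the problem constants. Later, Ren and Luo~\cite{RL} combined the symmetric difference with the Distance over Gradients (DoG) step size of Ivgi et al.~\cite{DoG}. Their main theorem gives the resulting method, POEM, the complexity $\tilde\fO(dL^2D_\fX^2/\epsilon^2)$ without such tuning.

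The proof in~\cite{RL} passes through seven lemmas and a proposition, and it imports two substantial results. The first is concentration of measure on the sphere, which bounds the second moment of the finite difference. The second is a weighted, time-uniform empirical Bernstein inequality~\cite{Howard,DoG}, which bounds the noise. Recently, Chen and Rogozin~\cite{CR} extended POEM to networks, and Sholokhov and Rogozin~\cite{SR} extended it to ellipsoidal sampling. Both papers retain this form of noise bound and quote the second-moment estimate. We know of no earlier proof of the theorem that avoids the two tools.

In this paper, we prove the theorem from three short lemmas. We obtain the second moment by integrating along half of a random great circle. We then bound the error of every run by summation by parts. Finally, one exponential moment controls the noise and the accumulated squared norms together. The last step is elementary because the conditional variances on a bounded domain have a deterministic bound, so no inequality that adapts to the observed variance is needed. The algorithm and the assumptions are unchanged, and we use no lemma of~\cite{RL,DoG,Shamir} without proof. Table~\ref{tab:compare} compares the two analyses. The original statement needs one correction, which we explain in Section~\ref{sec:poem}.

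\begin{table}[t]
\centering
\caption{The ingredients of the two analyses. The last row omits the common factor $LD_\fX\log_+(D_\fX/r_\epsilon)$. The notation is defined in Sections~\ref{sec:pre} and~\ref{sec:poem}.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & Ren and Luo~\cite{RL} & This paper\\
\midrule
Second moment of $\vg_t$ & concentration on the sphere & Cauchy--Schwarz on a half circle\\
Noise & time-uniform empirical Bernstein & one exponential moment and Doob\\
Size of $G_{T-1}$ & separate conditioning argument & the same exponential moment\\
\addlinespace
Rate & $\big(d/T+\sqrt{d/T}\,\big)\,\theta_{T,\delta}$ & $\sqrt{d\log(8/\delta)/T}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

This section fixes the setting and records what we need about the finite difference.

\subsection{Notation and Assumptions}

The norm $\norm{\cdot}$ is Euclidean, and $\Pi_\fX$ is the projection onto $\fX$ in this norm. The uniform laws on the unit ball and the unit sphere are $\mathbb{U}(\mathbb{B}^d)$ and $\mathbb{U}(\mathbb{S}^{d-1})$. We write $\log_+a\triangleq1+\log a$, and $\tilde\fO$ suppresses logarithmic factors. The following hypotheses are those of~\cite{RL}, and they are in force throughout.

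\begin{assumption}\label{asm:domain}
The set $\fX$ is convex and compact, and its diameter is $D_\fX$.
\end{assumption}

\begin{assumption}\label{asm:F}
For each $\vxi$, the function $F(\cdot\,;\vxi):\R^d\to\R$ is convex and $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{asm:oracle}
Given $\vx,\vy\in\R^d$, the oracle draws a fresh $\vxi\sim\Xi$ and returns $F(\vx;\vxi)$ and $F(\vy;\vxi)$, whose means are $f(\vx)$ and $f(\vy)$.
\end{assumption}

We fix a minimizer $\vx_\star$ of Problem~\eqref{eq:problem}.

\subsection{Randomized Smoothing}

For $\mu>0$ and independent $\vv\sim\mathbb{U}(\mathbb{S}^{d-1})$ and $\vxi\sim\Xi$, the symmetric finite difference is
\begin{align*}
\vg(\vx,\mu;\vv,\vxi)\triangleq\frac{d}{2\mu}\big(F(\vx+\mu\vv;\vxi)-F(\vx-\mu\vv;\vxi)\big)\vv.
\end{align*}
The next lemma bounds its size and shows that its mean is an approximate subgradient of $f$.

\begin{lemma}\label{lem:estimator}
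For all $\vx,\vy\in\R^d$ and $\mu>0$, the vector $\vg=\vg(\vx,\mu;\vv,\vxi)$ satisfies
\begin{align*}
\norm{\vg}\le dL,\qquad \E\norm{\vg}^2\le5dL^2,\qquad f(\vx)-f(\vy)\le\inner{\E\vg}{\vx-\vy}+L\mu.
\end{align*}
\end{lemma}

\begin{remark}
These facts are known. The third rests on the identity of Flaxman et al.~\cite{FKM}. The second is due to Shamir~\cite{Shamir} up to the constant. Estimates of this kind also follow from Poincar\'e inequalities~\cite{ACPT}, and Dorn et al.~\cite{Dorn} obtain the constant $2$. Our direct proof (Appendix~\ref{apx:estimator}) borrows the rotation argument of Maurey and Pisier~\cite{Pisier}, which Bobkov and Volzone~\cite{BV} extended to rotationally invariant measures. It is especially short here because the two query points are antipodal.
\end{remark}

\section{The POEM Algorithm and Its Guarantee}\label{sec:poem}

Algorithm~\ref{alg:poem} restates the method of Ren and Luo. It uses the quantities
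\begin{align*}
\bar r_t\triangleq\max\Big\{r_\epsilon,\ \max_{k\le t}\norm{\vx_k-\vx_0}\Big\},\qquad
G_t\triangleq\sum_{k=0}^{t}\norm{\vg_k}^2,\qquad
W_t\triangleq\sum_{k=0}^{t-1}\frac{\bar r_k}{\bar r_t},\qquad
\bar\vx_t\triangleq\frac{\sum_{k=0}^{t-1}\bar r_k\vx_k}{\sum_{k=0}^{t-1}\bar r_k},
\end{align*}
with $G_{-1}=0$. If $G_t=0$, then $\vg_t=\mathbf 0$ and the update means $\vx_{t+1}=\vx_t$.

\begin{algorithm}[t]
\caption{POEM (Ren and Luo~\cite{RL})}\label{alg:poem}
\begin{algorithmic}[1]
\State \textbf{Input:} $\vx_0\in\fX$, $r_\epsilon\in(0,D_\fX]$, $T\ge1$
\For{$t=0,\dots,T-1$}
\State draw $\vv_t\sim\mathbb{U}(\mathbb{S}^{d-1})$ and $\vxi_t\sim\Xi$, independently of each other and of the past
\State $\vg_t=\vg(\vx_t,\mu_t;\vv_t,\vxi_t)$, where $\mu_t=\bar r_t\sqrt{d/(t+1)}$
\State $\vx_{t+1}=\Pi_\fX(\vx_t-\eta_t\vg_t)$, where $\eta_t=\bar r_t/\sqrt{G_t}$
\EndFor
\State \textbf{Output:} $\bar\vx_{\tau_T}$, where $\tau_T$ maximizes $W_t$ over $1\le t\le T$
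\end{algorithmic}
\end{algorithm}

Let $(\Omega_0,\fF_0,\BP)$ be the probability space of the run, and let $\E_k$ denote expectation given $(\vv_j,\vxi_j)_{j<k}$. We write
\begin{align*}
Z\triangleq f(\bar\vx_{\tau_T})-f(\vx_\star),\qquad s_k\triangleq\norm{\vx_k-\vx_\star},\qquad \vDelta_k\triangleq\E_k\vg_k-\vg_k.
\end{align*}
Ren and Luo introduce an event $\Omega_\delta$ on which the noise is small (see~\eqref{eq:omega} in Appendix~\ref{apx:counter}) and the family $\fF_\delta$ of its measurable subsets. Their Theorem~1 asserts that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}\label{eq:RL}
\E[Z\mid\fF_\delta]\le\fO\bigg(\bigg(\frac dT+\sqrt{\frac dT}\bigg)\theta_{T,\delta}\,LD_\fX\log_+\frac{D_\fX}{r_\epsilon}\bigg).
\end{align}
Two points in this statement need care.

The first is the conditioning. The family $\fF_\delta$ is a sigma field on $\Omega_\delta$, but in general not on $\Omega_0$. Whether we work on $\Omega_\delta$ or pass to the generated sigma field $\sigma(\fF_\delta)$, the left side of~\eqref{eq:RL} equals $Z$ almost surely on $\Omega_\delta$. Taken literally, \eqref{eq:RL} is thus a tail bound. It can also be read as a bound on the number $\E[Z\mid\Omega_\delta]$, which is the form used in~\cite{CR}. We treat both readings.

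The second is the confidence factor. The noise bound that~\cite{RL} imports from Ivgi et al.~\cite{DoG} has
\begin{align*}
\theta_{t,\delta}\triangleq\log\frac{60\log(6t)}{\delta},
\qquad\text{whereas~\cite{RL} prints}\qquad
\theta'_{t,\delta}\triangleq\log\Big(60\log\frac{6t}{\delta}\Big).
\end{align*}
The tail bound is false with $\theta'_{T,\delta}$ (Proposition~\ref{prop:counter}). We prove it with a factor smaller than $\theta_{T,\delta}$. For the mean on a likely event, we need neither factor.

\section{The Complexity Analysis}\label{sec:analysis}

We now state the other two lemmas and the main theorem. Their proofs are in Appendix~\ref{apx:proofs}. Put
\begin{align*}
\Lambda\triangleq\log_2\frac{2D_\fX}{r_\epsilon},\qquad\text{so that}\qquad 1\le\Lambda\le2\log_+\frac{D_\fX}{r_\epsilon}.
\end{align*}

If $L=0$, then $Z=0$. Otherwise, replace $F(\vx;\vxi)$ by $F(D_\fX\vx;\vxi)/(LD_\fX)$ and divide $\fX$, $\vx_0$ and $r_\epsilon$ by $D_\fX$. This divides $\vx_t$, $\bar r_t$ and $\mu_t$ by $D_\fX$, divides $\vg_t$ by $L$, and divides $Z$ by $LD_\fX$. It leaves $W_t$ and $\Lambda$ unchanged. Hence it suffices to analyze the case $L=D_\fX=1$.

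We measure the noise by the unweighted martingale
\begin{align*}
M_t\triangleq\sum_{k=0}^{t-1}\inner{\vDelta_k}{\vx_k-\vx_\star},\qquad M^*\triangleq\max_{0\le t\le T}|M_t|.
\end{align*}
The error of a run is controlled by $M^*$ and $G_{T-1}$ alone.

\begin{lemma}\label{lem:path}
If $L=D_\fX=1$, then every run of POEM satisfies
\begin{align*}
Z\le\frac{3\Lambda}{T}\Big(3\sqrt{G_{T-1}}+2M^*+2\sqrt{dT}\Big).
\end{align*}
\end{lemma}

\begin{remark}
This lemma condenses the deterministic part of~\cite{DoG,RL}. Weighting the regret by $\bar r_k$ and removing monotone weights by summation by parts are ideas of Ivgi et al.~\cite{DoG}. Our doubling argument for $\max_tW_t$ is a variant of their pigeonhole lemma. Keeping the last term of the telescoping sum goes back to Carmon and Hinder~\cite{CH}.
\end{remark}

\begin{remark}\label{rem:mean}
The rate in expectation already follows. With $L=D_\fX=1$, Lemma~\ref{lem:estimator} gives $\E G_{T-1}\le5dT$ and, by orthogonality of martingale increments, $\E M_T^2\le5dT$. Doob's inequality then gives $\E M^*\le2\sqrt{5dT}$. Since $3(7\sqrt5+2)<53$, Lemma~\ref{lem:path} and rescaling yield
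\begin{align*}
\E Z\le53\,\Lambda LD_\fX\sqrt{d/T}.
\end{align*}
\end{remark}

For the tail bound, we place both random quantities in one exponent.

\begin{lemma}\label{lem:exp}
If $L=D_\fX=1$ and $0<\lambda\le1/(4d)$, then
\begin{align*}
Y\triangleq\max_{0\le t\le T}\big(\lambda|M_t|+\lambda^2G_{t-1}\big)
\qquad\text{satisfies}\qquad
\E\,e^{Y}\le8\exp(16\,dT\lambda^2).
\end{align*}
\end{lemma}

\begin{remark}
The proof is the usual one-step computation behind Freedman-type inequalities~\cite{Freedman}, with a single fixed $\lambda$. Including $G_{t-1}$ in the exponent also fills a gap in~\cite{RL}, where $\E[G_{T-1}\mid\fF_\delta]$ is identified with $\E G_{T-1}$. On $\Omega_\delta$ the former is $G_{T-1}$ itself, so a tail estimate is required.
\end{remark}

Markov's inequality now turns Lemmas~\ref{lem:path} and~\ref{lem:exp} into the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:domain}--\ref{asm:oracle} hold, and run POEM with any $\vx_0\in\fX$, $r_\epsilon\in(0,D_\fX]$ and $T\ge1$. For every $\delta\in(0,1)$ and every sigma field $\fH\subseteq\fF_0$, with probability at least $1-\delta$,
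\begin{align*}
\E\big[f(\bar\vx_{\tau_T})-f(\vx_\star)\mid\fH\big]\le132\,LD_\fX\log_2\Big(\frac{2D_\fX}{r_\epsilon}\Big)\sqrt{\frac{d\log(8/\delta)}{T}}.
\end{align*}
\end{theorem}

Each reading of the theorem of Ren and Luo corresponds to a choice of $\fH$.

\begin{corollary}\label{cor:RL}
In the setting of Theorem~\ref{thm:main}, the following statements hold.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, each of $\E[Z\mid\sigma(\fF_\delta)]$ and $Z$ obeys the bound~\eqref{eq:RL} with probability at least $1-\delta$, even without the term $d/T$.
\item[(b)] Every event $A$ of positive probability satisfies
\begin{align*}
\E[Z\mid A]\le132\,\Lambda LD_\fX\sqrt{d\log(8/\BP(A))/T}.
\end{align*}
In particular, if $\BP(A)\ge1/2$, then $\E[Z\mid A]$ obeys~\eqref{eq:RL} with no confidence factor.
\item[(c)] For $0<\epsilon\le LD_\fX$, POEM achieves $Z\le\epsilon$ with probability at least $1-\delta$ with SZO complexity
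\begin{align*}
\fO\bigg(\frac{dL^2D_\fX^2}{\epsilon^2}\,\Lambda^2\log\frac8\delta\bigg)=\tilde\fO\bigg(\frac{dL^2D_\fX^2}{\epsilon^2}\bigg).
\end{align*}
The same is true with $\E[Z\mid\sigma(\fF_\delta)]$ in place of $Z$.
\end{enumerate}
\end{corollary}

Up to logarithmic factors, part~(c) meets the lower bound of Duchi et al.~\cite{DJWW}. Our last statement shows that the correction of the confidence factor is necessary. It is proved in Appendix~\ref{apx:counter} and is not used for the results above.

\begin{proposition}\label{prop:counter}
There is no universal constant for which~\eqref{eq:RL}, with $\theta'_{T,\delta}$ in place of $\theta_{T,\delta}$, holds with probability at least $1-\delta$ for all instances, all $T$ and all $\delta\in(0,1)$.
\end{proposition}

\section{Conclusion}

We have derived the near-optimal complexity of POEM on bounded domains from an integral over a half circle, summation by parts, and one exponential moment. The argument removes the term $d/T$ and the factor $\log\log T$ from the bound, and its dependence on the confidence level is $\sqrt{\log(8/\delta)}$. It uses the diameter to bound the conditional variances in advance. It would be interesting to find an equally short analysis of the modified method that Ren and Luo propose for unbounded domains, which we have not treated.

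\appendix

\section{Some Basic Results}

Doob's $L^2$ inequality~\cite[Section 4.4]{Durrett} states that a nonnegative submartingale $(N_t)_{0\le t\le T}$ satisfies
\begin{align}\label{eq:doob}
\E\max_{t\le T}N_t^2\le4\,\E N_T^2.
\end{align}
Summation by parts shows that, for real numbers $a_0,\dots,a_t$ and weights $0=w_{-1}\le w_0\le\dots\le w_{t-1}$,
\begin{align}\label{eq:abel}
\sum_{k=0}^{t-1}w_k(a_{k+1}-a_k)=\sum_{j=0}^{t-1}(w_j-w_{j-1})(a_t-a_j)\le w_{t-1}\max_{j<t}(a_t-a_j).
\end{align}

\section{The Proofs of the Upper Bounds}\label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:estimator}}\label{apx:estimator}

\begin{proof}
It suffices to fix $\vxi$, prove the claims with $h=F(\cdot\,;\vxi)$ in place of $f$, and then average over $\vxi$. The mollifications of $h$ are convex and $L$-Lipschitz and converge to $h$ uniformly. All three claims pass to uniform limits, so we may assume that $h$ is smooth.

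The first claim is immediate from the Lipschitz condition, and it implies the second when $d=1$. For $d\ge2$, let $\vv,\vw$ be the first two columns of a uniformly random orthogonal matrix, and put
\begin{align*}
\vv_\phi=\vv\cos\phi+\vw\sin\phi,\qquad
\vw_\phi=\frac{\mathrm d\vv_\phi}{\mathrm d\phi}=-\vv\sin\phi+\vw\cos\phi.
\end{align*}
For each $\phi$, the pair $(\vv_\phi,\vw_\phi)$ has the same law as $(\vv,\vw)$. Given $\vv_\phi$, the vector $\vw_\phi$ is therefore a uniform unit vector in a space of dimension $d-1$, and so
\begin{align*}
\E\inner{\nabla h(\vx+\mu\vv_\phi)}{\vw_\phi}^2\le\frac{L^2}{d-1}.
\end{align*}
As $\phi$ runs from $0$ to $\pi$, the point $\vv_\phi$ moves from $\vv$ to $-\vv$. The fundamental theorem of calculus and the Cauchy--Schwarz inequality give
\begin{align*}
\E\norm{\vg}^2=\frac{d^2}{4}\,\E\bigg(\int_0^\pi\inner{\nabla h(\vx+\mu\vv_\phi)}{\vw_\phi}\,\mathrm d\phi\bigg)^2\le\frac{\pi^2d^2L^2}{4(d-1)}\le5dL^2.
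\end{align*}

For the third claim, let $\vu\sim\mathbb{U}(\mathbb{B}^d)$. The symmetry of $\vv$ and the divergence theorem give $\E\vg=(d/\mu)\,\E[h(\vx+\mu\vv)\vv]=\E\nabla h(\vx+\mu\vu)$. By convexity,
\begin{align*}
\inner{\E\vg}{\vx-\vy}\ge\E h(\vx+\mu\vu)-\E h(\vy+\mu\vu)\ge h(\vx)-h(\vy)-L\mu,
\end{align*}
where the last step uses Jensen's inequality at $\vx$ and the Lipschitz condition at $\vy$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
Here $\bar r_k\le1$ and $s_k\le1$. Since the projection is nonexpansive,
\begin{align*}
s_{k+1}^2\le s_k^2-2\eta_k\inner{\vg_k}{\vx_k-\vx_\star}+\eta_k^2\norm{\vg_k}^2.
\end{align*}
We multiply by $\sqrt{G_k}/2$ and use $\norm{\vg_k}^2/(2\sqrt{G_k})\le\sqrt{G_k}-\sqrt{G_{k-1}}$ and $\bar r_k^2\le\bar r_k$ to get
\begin{align*}
\bar r_k\inner{\vg_k}{\vx_k-\vx_\star}\le\frac{\sqrt{G_k}}2(s_k^2-s_{k+1}^2)+\bar r_k\big(\sqrt{G_k}-\sqrt{G_{k-1}}\big).
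\end{align*}
This also holds when $G_k=0$, as both sides vanish. Lemma~\ref{lem:estimator}, applied conditionally on the past, gives
\begin{align*}
f(\vx_k)-f(\vx_\star)\le\inner{\vg_k}{\vx_k-\vx_\star}+(M_{k+1}-M_k)+\mu_k.
\end{align*}
Moreover, $\mu_k\le\sqrt{d/(k+1)}\le2\sqrt{d(k+1)}-2\sqrt{dk}$. With $c_k\triangleq\sqrt{G_{k-1}}+M_k+2\sqrt{dk}$, these bounds combine into
\begin{align*}
\bar r_k\big(f(\vx_k)-f(\vx_\star)\big)\le\frac{\sqrt{G_k}}2(s_k^2-s_{k+1}^2)+\bar r_k(c_{k+1}-c_k).
\end{align*}
We sum over $k<t$, where $t=\tau_T$, and apply~\eqref{eq:abel} to both terms. The weights $\sqrt{G_k}/2$ and $\bar r_k$ are nondecreasing, and for $j<t$ we have
\begin{align*}
s_j^2-s_t^2\le2\norm{\vx_j-\vx_t}\le4\bar r_t,\qquad c_t-c_j\le\sqrt{G_{T-1}}+2M^*+2\sqrt{dT}.
\end{align*}
Dividing by $\bar r_t$ and using the convexity of $f$, we obtain
\begin{align}\label{eq:WZ}
WZ\le3\sqrt{G_{T-1}}+2M^*+2\sqrt{dT},\qquad\text{where } W\triangleq W_{\tau_T}=\max_{1\le k\le T}W_k.
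\end{align}

It remains to show that $T\le3\Lambda W$. The first step has length at most $r_\epsilon$, so $W\ge W_1=1$ and $m\triangleq\lceil2W\rceil\le3W$. For $0\le j\le T-m$,
\begin{align*}
2W\bar r_j\le m\bar r_j\le\sum_{k=0}^{j+m-1}\bar r_k\le W\bar r_{j+m}.
\end{align*}
Thus $\bar r_j$ at least doubles every $m$ steps, and $2^{\lfloor T/m\rfloor}r_\epsilon\le\bar r_T\le1$. It follows that $T\le m\log_2(2/r_\epsilon)\le3\Lambda W$. Together with~\eqref{eq:WZ}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}

\begin{proof}
Fix a sign and let $Y_t^\pm\triangleq\pm\lambda M_t+\lambda^2G_{t-1}$, so that $Y_0^\pm=0$. The increment at step $k$ is
\begin{align*}
y=\pm\lambda X+\lambda^2\norm{\vg_k}^2,\qquad X\triangleq\inner{\vDelta_k}{\vx_k-\vx_\star}.
\end{align*}
We have $\E_kX=0$. Lemma~\ref{lem:estimator} and $s_k\le1$ give $|X|\le2d$ and $\E_kX^2\le\E_k\norm{\vg_k}^2\le5d$. Since $\lambda\norm{\vg_k}\le\lambda d\le1/4$,
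\begin{align*}
|y|\le1,\qquad 0\le\E_ky\le5d\lambda^2,\qquad
\E_ky^2\le2\lambda^2\E_kX^2+\frac{\lambda^2}{8}\E_k\norm{\vg_k}^2\le11d\lambda^2.
\end{align*}
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields $\E_ke^y\le\exp(16d\lambda^2)$. Hence $\E\exp(Y_T^\pm)\le\exp(16dT\lambda^2)$.

Because $\E_ky\ge0$, the process $Y_t^\pm$ is a submartingale, and therefore so is $\exp(Y_t^\pm/2)$. By~\eqref{eq:doob},
\begin{align*}
\E\,e^Y\le\E\max_{t\le T}\exp(Y_t^+)+\E\max_{t\le T}\exp(Y_t^-)\le8\exp(16dT\lambda^2).
\end{align*}
This is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We take $L=D_\fX=1$ and put $\ell\triangleq\log(8/\delta)>2$. If $d\ell>T$, the claim follows from $Z\le1$. Otherwise $\lambda\triangleq\frac14\sqrt{\ell/(dT)}$ is at most $1/(4d)$, and Lemma~\ref{lem:exp} gives $\E e^Y\le8e^\ell$. By Markov's inequality and the conditional Jensen inequality,
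\begin{align*}
\BP\big(\E[Y\mid\fH]>2\ell\big)\le e^{-2\ell}\,\E e^Y\le8e^{-\ell}=\delta.
\end{align*}
The definitions of $Y$ and $\lambda$ give $\lambda\sqrt{G_{T-1}}\le\sqrt Y\le Y+1/4$, $\lambda M^*\le Y$ and $2\lambda\sqrt{dT}=\sqrt\ell/2$. Since $3/4+\sqrt\ell/2\le\ell$, Lemma~\ref{lem:path} implies
\begin{align*}
Z\le\frac{3\Lambda}{\lambda T}(5Y+\ell).
\end{align*}
With probability at least $1-\delta$, we therefore have $\E[Z\mid\fH]\le33\Lambda\ell/(\lambda T)=132\Lambda\sqrt{d\ell/T}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:RL}}

\begin{proof}
For~(a), take $\fH=\sigma(\fF_\delta)$ or $\fH=\fF_0$, and use $\sqrt{\log(8/\delta)}\le\theta_{T,\delta}$ and $\Lambda\le2\log_+(D_\fX/r_\epsilon)$.

For~(b), take $\fH=\sigma(A)$ and $\delta<\BP(A)$. On $A$, the variable $\E[Z\mid\fH]$ equals the constant $\E[Z\mid A]$. This constant must satisfy the bound of Theorem~\ref{thm:main}, since otherwise the bound would fail with probability greater than $\delta$. Now let $\delta$ increase to $\BP(A)$.

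For~(c), take $T=\lceil132^2\Lambda^2dL^2D_\fX^2\log(8/\delta)/\epsilon^2\rceil$. Each iteration makes one oracle call.
\end{proof}

\section{The Proof of Proposition~\ref{prop:counter}}\label{apx:counter}

With $\bar s_t\triangleq\max_{k\le t}s_k$, the event defined in~\cite{RL} is
\begin{align}\label{eq:omega}
\Omega_\delta=\bigcap_{t=1}^{T}\bigg\{\bigg|\sum_{k=0}^{t-1}\bar r_k\inner{\vDelta_k}{\vx_k-\vx_\star}\bigg|<8\bar r_{t-1}\bar s_{t-1}\sqrt{\theta'_{t,\delta}G_{t-1}+4L^2d^2(\theta'_{t,\delta})^2}\bigg\}.
\end{align}
None of our results depends on whether $\theta'$ or $\theta$ is used in this definition.

\begin{proof}
Superscripts denote coordinates, and $\ve_1,\ve_2$ are the first two basis vectors. For $d\ge4$, take
\begin{align*}
T=d^2,\qquad\fX=\{a\ve_1:0\le a\le1\},\qquad F(\vx;\vxi)=x^{(1)}+x^{(2)},\qquad\vx_0=\ve_1,\qquad r_\epsilon=1.
\end{align*}
Then $L=\sqrt2$, $D_\fX=1$, $\vx_\star=\mathbf 0$, $\vg_k=d\,(v_k^{(1)}+v_k^{(2)})\vv_k$ and $\E_k\vg_k=\ve_1+\ve_2$. Let $B$ be the event that all of $\vv_0,\dots,\vv_{T-1}$ lie in
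\begin{align*}
C\triangleq\{\vv\in\mathbb{S}^{d-1}:-1/d\le v^{(1)}\le0,\ v^{(2)}\ge1/2\}.
\end{align*}

On $B$ we have $-1\le g_k^{(1)}\le0$ and $\norm{\vg_k}\ge d/4$. Every step is then projected back to $\ve_1$, so $\bar r_k=s_k=1$ and $Z=1$. The absolute value in~\eqref{eq:omega} is at most $2t$, while its threshold exceeds $8\sqrt{G_{t-1}}\ge2d\sqrt t\ge2t$. Hence $B\subseteq\Omega_\delta$ for every $\delta$, and $\E[Z\mid\fF_\delta]=1$ almost surely on $B$.

Next we bound $\BP(B)$ from below. Put $\rho=1/(2d)$. The set $C$ contains the spherical cap of Euclidean radius $\rho$ centered at $-\rho\ve_1+\sqrt{1-\rho^2}\,\ve_2$. By comparing volumes, a maximal $\rho$-separated subset of the sphere has at most $(1+2/\rho)^d\le(6d)^d$ points. The caps of radius $\rho$ around these points cover the sphere, so each such cap has probability at least $(6d)^{-d}$. Thus $\BP(B)\ge(6d)^{-dT}$.

Finally, choose $\delta=\frac12(6d)^{-dT}$. Then $\theta'_{T,\delta}=\fO(\log d)$, and the right side of~\eqref{eq:RL} with this factor is $\fO(\log d/\sqrt d)$. For large $d$ it is less than $1$, so the bound fails with probability at least $\BP(B)\ge2\delta$.
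\end{proof}

\end{document}
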